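# Online Clustered Sampling: Learning the Best Client Clustering from Logarithmically Many Participations

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered sampling reduces the variance of federated learning (FL) when similar clients are grouped together. The server, however, must find the groups from the updates of the $m$ clients it samples out of $n$, and these updates change during training. We determine the cost of finding them. For arbitrary bounded updates, chosen adaptively and in any dimension, the minimax regret in variance against the best clustered sampling scheme in hindsight is of order $\sqrt{T(n/m)\ln m}$ after $T\ge (n/m)\ln m$ iterations. Hence about $\varepsilon^{-2}\ln m$ participations per client are necessary and sufficient to come within $\varepsilon$ of the best clustering, whatever the number of clients. Every iteration is unbiased and uses no extra communication. The optimal learner takes exponential time, and no polynomial-time learner has its guarantee unless NP = RP. We also give a polynomial-time learner that approximately competes with every partition into $K\ll m$ groups, and we derive the resulting convergence bound for FedAvg.

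## 1. Introduction

In FL, the server usually contacts a few clients per iteration and averages their updates. When the clients are heterogeneous, this selection is a major source of noise. Fraboni et al. (2021) proposed *clustered sampling*, which draws the $m$ participants from $m$ different distributions. The aggregate stays unbiased, and its variance never exceeds that of multinomial distribution (MD) sampling.

The gain depends on the clustering. In the MNIST experiment of that paper, an ideal "target" scheme draws one client per digit. The server does not know this scheme, so the authors cluster the clients by their most recent updates and observe that this heuristic approaches the target. Their guarantees hold for every clustering, good or bad. They leave open whether a good one can be learned, and how quickly.

There are three difficulties. Updates from different iterations need not be comparable. Within an iteration, the server can only compare clients that were sampled together, and a given pair meets about once in $(n/m)^2$ iterations. Finally, a scheme that draws one client per cluster never samples two clients of the same cluster, although these are exactly the pairs that determine its variance.

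The contribution of this work is to show that the best clustering can nevertheless be learned in about $(n/m)\ln m$ iterations, and no faster. When $n\gg m\ln m$, most pairs of clients have never met by then. We assume no separation between clusters and no relation between successive updates.

Section 2 reviews earlier work. Section 3 defines the problem and states the minimax theorem. Section 4 gives the optimal learner, and Section 5 a polynomial-time one. Section 6 applies the result to FedAvg. The longer proofs are in the appendices.

## 2. Related Work

### 2.1. Clustered sampling

There are $n$ clients with weights $p_i>0$ summing to one, and $2\le m\le n$. Put $\pi_i=mp_i$. Following Fraboni et al. (2021), a *scheme* is a nonnegative $m\times n$ matrix $r$ such that
$$\sum_i r_{ki}=1\quad\text{for all }k,\qquad \sum_k r_{ki}=\pi_i\quad\text{for all }i. \tag{1}$$
We call its rows *strata*. The server independently draws a client $l_k$ from each stratum $k$. Given updates $g=(g_1,\dots,g_n)$, it forms $\hat g=\frac1m\sum_k g_{l_k}$, which has mean $\bar g=\sum_i p_ig_i$. The normalized variance is
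$$V(r,g)=m\,\mathbb E\|\hat g-\bar g\|^2=\sum_i p_i\|g_i\|^2-\frac1m\sum_k\Big\|\sum_i r_{ki}g_i\Big\|^2. \tag{2}$$
MD sampling is the scheme $r_{ki}=p_i$. By convexity of the squared norm, it maximizes (2).

### 2.2. Adaptive sampling schemes comparison

Borsos et al. (2018) study variance reduction as a regret problem, and Zhao et al. (2021) apply this view to FL. They learn how often to sample each unit. Here those frequencies are fixed by (1), and the object to learn is the dependence between selections. Borsos et al. (2019) learn a mixture of given samplers, and Carpentier and Munos (2013) select strata within a given hierarchy. When all updates are known and the weights are equal, minimizing (2) is a balanced $k$-means problem (see, e.g., Luo and Mixon, 2025). To our knowledge, no regret bound against all clustered sampling schemes was known.

Control variates (Karimireddy et al., 2020; Jhunjhunwala et al., 2022) help when an old update predicts the current one. We need only that the same clients tend to resemble each other. For example, suppose that each of $m$ equal hidden groups receives a fresh random sign as its update at each iteration. Subtracting stored updates cannot reduce the variance, whereas the average variance of our learner tends to zero.

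### 2.3. Online learning tools

The standard bound for exponential weights over all clusterings is $\sqrt{Tn\ln m}$, even when all updates are revealed. It becomes informative after $m\ln m$ participations per client. Treating pairs as separate arms, as in combinatorial semi-bandits (Audibert et al., 2014), takes about $n/m$ participations merely to see a typical pair once.

We borrow several ideas. The feedback resembles the loopless clique of Alon et al. (2015), in which an action reveals every loss except its own. We use implicit exploration (Kocák et al., 2014; Neu, 2015), a logarithmic transform in the spirit of Catoni (2012), and the lower-tail argument for nonnegative variables of Maurer (2003). Sums of regularizers appear in Bubeck et al. (2018) and Zimmert et al. (2019). What is specific to this work is the estimator, together with the use of one entropy on pairs and another on whole schemes. This combination gains a factor $m$ in learning time over the standard bound.

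## 3. Online clustered sampling

### 3.1. Definition of online clustered sampling

At iteration $t$, the server chooses a scheme $r^t$, possibly at random, and samples from it. It observes $g_i^t$ only for the sampled clients.

**Assumption 1 (Bounded updates).** The updates $g^t_1,\dots,g^t_n$ lie in a Hilbert space and satisfy $\|g_i^t-g_j^t\|\le 2G$. They may depend arbitrarily on earlier iterations. Given the past, they are independent of the server's random choices at iteration $t$.

The regret is
$$R_T=\mathbb E\Big[\sum_{t=1}^T V(r^t,g^t)-\min_r\sum_{t=1}^T V(r,g^t)\Big],$$
where the minimum is over all schemes. It is inside the expectation, so the competitor knows all the realized updates, including those that were never observed.

**Theorem 1 (Minimax regret).**

(a) *For all weights, there is a learner that under Assumption 1 satisfies*
$$R_T\le 200\,G^2\sqrt{T\,\frac nm\,\ln m}.$$

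(b) *Let $p_i=1/n$, and let $2m$ divide $n$. For every learner there is a fixed sequence of scalar updates in $\{-G,G\}$ for which*
$$R_T\ge \frac{G^2}{40}\min\Big\{T,\sqrt{T\,\frac nm\,\ln m}\Big\}.$$

(c) *Suppose in addition that $m$ is even. Allow the server any joint law for its $m$ draws, provided that, given the past, each client is drawn $m/n$ times in expectation. Charge it $m\|\hat g^t-\bar g^t\|^2$. Its worst-case regret is still at least $\frac{G^2}{512}\min\{T,\sqrt{Tn/m}\}$.*

Let $E=Tm/n$ be the average number of participations per client. For $E\ge\ln m$, parts (a) and (b) identify the optimal average regret as
$$\Theta\big(G^2\sqrt{\ln m/E}\big).$$
Part (c) shows that leaving the family of clustered schemes can gain at most a factor of order $\sqrt{\ln m}$. We prove (a) in Section 4, and (b) and (c) in Appendix B.

The learner always plays a scheme satisfying (1). It is therefore unbiased and no worse than MD sampling in variance at every iteration, including the first ones.

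### 3.2. What a scheme pays and what it reveals

Until the end of Section 4, operations on $n\times n$ matrices are entrywise, and
$$\langle X,Y\rangle=\frac1m\sum_{i,j}\pi_i\pi_jX_{ij}Y_{ij}.$$
Define the overlap, dissimilarity and similarity matrices by
$$A^r_{ij}=\sum_k\frac{r_{ki}r_{kj}}{\pi_i\pi_j},\qquad d_{ij}=\frac{\|g_i-g_j\|^2}{4G^2},\qquad c=1-d.$$
If the strata partition the clients, $A^r_{ij}$ indicates whether $i$ and $j$ share a stratum. For MD sampling, $A^r\equiv1/m$.

**Proposition 1.** *The entries of $A^r$ lie in $[0,1]$, and $\sum_j\pi_jA^r_{ij}=1$. In particular $\langle A^r,1\rangle=1$. Moreover,*
$$V(r,g)=2G^2\langle A^r,d\rangle,\qquad \sum_{k\ne k'}\mathbb P(l_k=i,\ l_{k'}=j)=\pi_i\pi_j(1-A^r_{ij}). \tag{3}$$

*Proof.* Each $(r_{ki}/\pi_i)_k$ is a probability vector, which gives the range. The row sums follow from (1). The variance within stratum $k$ is $\frac12\sum_{i,j}r_{ki}r_{kj}\|g_i-g_j\|^2$, which gives the first identity. For the second, subtract the terms $k=k'$ from $\sum_{k,k'}r_{ki}r_{k'j}=\pi_i\pi_j$. ∎

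A scheme thus pays for the pairs in $A^r$ and observes those in $1-A^r$. This is the classical obstacle to estimating a variance from one unit per stratum (Cochran, 1977).

To *compare* two partitions, however, we can ignore the pairs that both keep together. Every other pair can be observed under at least one of them. Algebraically, for overlap matrices $A$ and $\bar A$,
$$\langle d,A-\bar A\rangle=\langle c,\bar A-A\rangle=\langle 1-A,\,c\bar A\rangle-\langle A,\,c(1-\bar A)\rangle. \tag{4}$$
Our learner estimates the right-hand side.

## 4. Online clustered sampling based on two entropies

Let $\mathcal C$ be a finite family of schemes and $U$ the uniform law on it. For a law $Q$ on $\mathcal C$, put $A^Q=\mathbb E_{r\sim Q}A^r$. Writing $\mathrm{kl}$ for the relative entropy of Bernoulli laws, define
$$\Psi(Q)=\frac1m\mathrm{KL}(Q\|U)+\big\langle 1,\mathrm{kl}(A^Q\|1/m)\big\rangle,\qquad \Lambda=\frac{\ln|\mathcal C|}m+\ln(em).$$
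Since $\langle A^Q,1\rangle=1$ and $\langle1,1\rangle=m$,
$$\big\langle 1,\mathrm{kl}(A^Q\|1/m)\big\rangle\le\ln m+(m-1)\ln\frac m{m-1}\le\ln(em). \tag{5}$$
Hence $0\le\Psi\le\Lambda$.

The second term of $\Psi$ controls the fluctuations caused by the updates and by the choice of scheme. These are affine in $A^r$. The first term has to control only the noise of the $m$ independent draws, which is why it can carry the weight $1/m$.

> **Algorithm 1: Online clustered sampling with two entropies**
>
> **Input:** $\mathcal C$ and $T$. Set $\eta=\frac13\sqrt{\Lambda/T}$ and $\gamma=10\eta$.
>
> For $t=1,\dots,T$:
>
> 1. Let $Q_t$ minimize $\sum_{s<t}\mathbb E_{r\sim Q}\ell_s(r)+\Psi(Q)/\eta$. Put $\bar A=A^{Q_t}$ and $\rho=1-\bar A$.
> 2. Draw $r^t\sim Q_t$. Sample $l_1,\dots,l_m$ from its strata and average their updates.
> 3. Split $\{1,\dots,m\}$ into $I$ and $J$ by independent fair coins. Put $\alpha_i=\sum_{k\in I}r^t_{ki}/\pi_i$ and $O_{ij}=\alpha_i(1-\alpha_j)$.
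> 4. For each $r\in\mathcal C$, with $A=A^r$, put
> $$w=dA+\frac{c\bar A(1-A)}{\rho+\gamma},\qquad \ell_t(r)=\frac1{m\eta}\sum_{k\in I}\ln\Big(1+\eta\sum_{k'\in J}w_{l_kl_{k'}}\Big)-\langle A,O\rangle.$$

Step 4 uses only distances between updates received in the current iteration.

**Theorem 2.** *Under Assumption 1, the regret of Algorithm 1 against the best scheme of $\mathcal C$ in hindsight is at most $94\,G^2\sqrt{\Lambda T}$.*

This bound does not depend on $n$. For instance, choosing among $m^m$ candidate clusterings takes only $O(\varepsilon^{-2}\ln m)$ iterations.

We may assume $T\ge\Lambda$, since otherwise $V\le2G^2$ gives the result. Then $\eta\le1/3$. Define
$$x^\pm=\frac{c\bar AO}{\rho+\gamma}\Big(1\pm\frac{5\eta}{\rho+\gamma}\Big),\qquad S_t^\pm(r)=\pm5\eta-\langle A^r,cO\rangle+\langle1-A^r,x^\pm\rangle .$$
The next lemma compares the estimator with these two affine functions of $A^r$. It is proved in Appendix A.

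**Lemma 3.** *Condition on the past, $g^t$, $r^t$ and the split $(I,J)$. For every $r\in\mathcal C$,*
$$\mathbb E\,e^{m\eta(\ell_t(r)-S_t^+(r))}\le1,\qquad \mathbb E\,e^{-m\eta(\ell_t(r)-S_t^-(r))}\le1.$$

*Proof of Theorem 2.* Let $\mathbb E_t$ denote expectation given the past and $g^t$. By (3) and the choice of $\gamma$,
$$\mathbb E_tO=\frac\rho4,\qquad 0\le O\le1,\qquad 0\le x^\pm\le\frac32\,\frac{c\bar AO}{\rho+\gamma}\le\frac1\eta. \tag{6}$$
We use $e^z\le1+z+z^2$ for $z\le1$, and the variational formula
$$\max_Q\{\mathbb E_Qf-\mathrm{KL}(Q\|P)\}=\ln\mathbb E_Pe^f. \tag{7}$$

*Step 1: no scheme has a very negative estimated loss.* Let
$$\Phi_t=\min_Q\Big\{\sum_{s\le t}\mathbb E_Q\ell_s+\Psi(Q)/\eta\Big\}.$$
The law $Q_t$ has full support, because entropy has infinite slope at the boundary. Consequently an entry of $\bar A$ equals $0$ or $1$ only if that entry is constant over $\mathcal C$. First-order optimality of $Q_t$ gives
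$$\Phi_t-\Phi_{t-1}=\min_Q\Big\{\mathbb E_Q\ell_t+\frac{\mathrm{KL}(Q\|Q_t)}{m\eta}+\frac{\langle1,\mathrm{kl}(A^Q\|\bar A)\rangle}\eta\Big\}.$$
Write $\ell_t=(\ell_t-S_t^-)+S_t^-$. Minimize the first part together with the KL term. Minimize the second part together with the kl term, separately in each entry of $A^Q$. By (7),
$$\Phi_t-\Phi_{t-1}\ge-\frac1{m\eta}\ln\mathbb E_{Q_t}e^{-m\eta(\ell_t-S_t^-)}-5\eta-\frac1\eta\Big\langle1,\ln\big(\bar Ae^{\eta cO}+\rho e^{-\eta x^-}\big)\Big\rangle.$$
The first term has nonnegative expectation, by Lemma 3 and Jensen's inequality. In the last term, entrywise,
$$\frac1\eta\ln\big(\bar Ae^{\eta cO}+\rho e^{-\eta x^-}\big)\le c\bar AO+\eta\bar A-\rho x^-+\eta\rho(x^-)^2. \tag{8}$$
From (6) and $\rho^2/(\rho+\gamma)\ge\rho-\gamma$,
$$\mathbb E_t[\rho x^-]\ge\frac{c\bar A\rho}4-\frac{\gamma+5\eta}4\bar A,\qquad \mathbb E_t[\rho(x^-)^2]\le\frac9{16}\bar A.$$
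The right-hand side of (8) therefore has expectation at most $6\eta\bar A$. Since $\langle1,\bar A\rangle=1$, we get $\mathbb E[\Phi_t-\Phi_{t-1}]\ge-11\eta$. Using $0\le\Psi\le\Lambda$, we conclude that
$$\mathbb E\min_{r\in\mathcal C}\sum_t\ell_t(r)\ge-\frac\Lambda\eta-11\eta T. \tag{9}$$

*Step 2: no scheme has its loss greatly overestimated.* Put $\Delta_t(r)=\frac14\langle d,A^r-\bar A\rangle$. By (4),
$$S_t^+(r)-\Delta_t(r)=6\eta+\langle A^r,y^1_t\rangle+\langle1-A^r,y^0_t\rangle,$$
where $y^1_t=c(\rho/4-O)-\eta$ and $y^0_t=x^+-c\bar A/4$.

Entrywise, $\mathbb E_te^{\eta y^1_t}\le e^{-\eta^2}(1+\eta^2)\le1$. Also $\mathbb E_te^{\eta y^0_t}\le1$, because
$$\mathbb E_t\big[x^++\eta(x^+)^2\big]\le\frac{c\bar A}4\Big(1-\frac\gamma{\rho+\gamma}\Big)\Big(1+\frac{(5+9/4)\eta}{\rho+\gamma}\Big)\le\frac{c\bar A}4.$$
Thus the sums $Y^a=\sum_ty_t^a$ satisfy $\mathbb Ee^{\eta Y^a}\le1$ for $a=0,1$. By (7), for every $r$,
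$$\eta\big(A^rY^1+(1-A^r)Y^0\big)\le\mathrm{kl}(A^r\|1/m)+\ln\Big(\tfrac1me^{\eta Y^1}+\big(1-\tfrac1m\big)e^{\eta Y^0}\Big).$$
The last logarithm does not depend on $r$ and has nonpositive expectation. Summing over entries and using (5),
$$\mathbb E\max_r\sum_t(S_t^+-\Delta_t)(r)\le6\eta T+\frac{\ln(em)}\eta.$$
Next, iterating Lemma 3 gives $\mathbb E\sum_{r\in\mathcal C}e^{m\eta\sum_t(\ell_t-S_t^+)(r)}\le|\mathcal C|$. Hence
$$\mathbb E\max_r\sum_t(\ell_t-S_t^+)(r)\le\frac{\ln|\mathcal C|}{m\eta}.$$
Adding the two bounds,
$$\mathbb E\max_{r\in\mathcal C}\sum_t(\ell_t-\Delta_t)(r)\le\frac\Lambda\eta+6\eta T. \tag{10}$$

*Step 3: conclusion.* By (3), the regret equals $8G^2\,\mathbb E\max_r\sum_t(-\Delta_t(r))$. By (9) and (10), it is at most
$$8G^2\Big(\frac{2\Lambda}\eta+17\eta T\Big)\le94G^2\sqrt{\Lambda T}.\qquad∎$$

*Proof of Theorem 1(a).* Let $\mathcal C$ be the set of vertices of the transportation polytope (1). The function (2) is concave in $r$, so $\mathcal C$ contains a best scheme in hindsight.

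The support of a vertex is a forest in the complete bipartite graph $K_{m,n}$, and any spanning tree containing that forest determines the vertex. Counting spanning trees gives $|\mathcal C|\le m^{n-1}n^{m-1}$. Since $\ln x/(x-1)$ is decreasing, $\ln|\mathcal C|\le2n\ln m$. Thus $\Lambda\le4.5\,(n/m)\ln m$, and $94\sqrt{4.5}<200$. ∎

## 5. Online clustered sampling based on a semidefinite relaxation

Algorithm 1 maintains exponentially many weights. A polynomial-time learner has to give up part of the guarantee.

**Proposition 2.** *Unless NP = RP, no learner that outputs its schemes in polynomial time has regret at most $G^2\mathrm{poly}(n)T^{1-\delta}$ for a fixed $\delta>0$.*

*Proof.* Take a graph on $n=3m$ vertices, with equal weights. Let $g_i$ be the edge-incidence vector of vertex $i$, padded with private coordinates so that it has $n$ ones. Then $\|g_i-g_j\|^2$ is $2n-2$ for adjacent vertices and $2n$ for other distinct vertices.

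The vertices of (1) are the partitions into triples. So $\min_rV(r,g)=(2n-2)/3$ if the graph can be partitioned into triangles, and it is larger by at least $2/(9m)$ otherwise. Run the learner on the constant sequence $g^t=g$ for polynomially many iterations. In the first case, Markov's inequality shows that with probability at least $1/2$ it outputs a scheme whose variance is below the larger value. This decides Partition into Triangles, which is NP-complete (Garey and Johnson, 1979). ∎

We now consider fewer groups than participants. Let $p_i=1/n$, let $m$ be even, and let $2\le K\le m/2$. For a partition $\mathcal B$ into $K$ nonempty groups of arbitrary sizes, let
$$W(\mathcal B,g)=\frac1n\sum_{B\in\mathcal B}\sum_{i\in B}\|g_i-\bar g_B\|^2$$
be its within-group variance, where $\bar g_B$ is the mean update in $B$. We use a strengthening of the relaxation of Peng and Wei (2007):
$$\mathcal X=\{X\succeq0:\ X\mathbf 1=\mathbf 1,\ \operatorname{tr}X=K,\ 0\le X_{ij}\le X_{jj}\}.$$
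Algorithm 2 learns $X$ with matrix entropy, as in Hazan et al. (2012). It rounds $X$ in the manner of Kleinberg and Tardos (2002), without knowing the current updates. Averaging several sampled centers follows Inaba et al. (1994). Matrix products are now the usual ones.

> **Algorithm 2: Online clustered sampling with a semidefinite relaxation**
>
> **Input:** $K$, $T$ and an integer $b\ge1$. Set $H=\lceil K\ln m\rceil$, $h=m/(2n)$ and $\eta=\sqrt{hK\ln n/(4T)}$.
>
> For $t=1,\dots,T$:
>
> 1. Let $X=X_t$ maximize $\eta\sum_{s<t}\operatorname{tr}(X\hat C_s)-\operatorname{tr}(X\ln X)$ over $\mathcal X$.
> 2. Draw $H$ independent pairs $(j,u)$, with $\mathbb P(j)=X_{jj}/K$ and $u$ independently uniform on $[0,1]$. Each client $i$ is assigned the first pair for which $u\le X_{ij}/X_{jj}$.
> 3. Perform step 2 independently $b$ times. Label each client by its $b$ pairs, or by "failed" if one is missing.
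> 4. Sort the clients by label. Lay them out as intervals of length $h$, and cut the line into $m/2$ strata of length one.
> 5. Sample twice independently from each stratum and average the $m$ updates. Let $z$ and $z'$ count the first and second draws.
> 6. Put $M_{ij}=z_ic_{ij}z'_j/(nh^2)$ and $\hat C_t=(M+M^\top)/2$.

**Theorem 4.** *Under Assumption 1, for every fixed partition $\mathcal B$ into $K$ groups, Algorithm 2 satisfies*
$$\frac1T\sum_t\mathbb EV(r^t,g^t)\le\frac{1+1/b}T\sum_t\mathbb EW(\mathcal B,g^t)+6G^2\frac{H^b}m+23G^2\sqrt{\frac{Kn\ln n}{mT}}.$$

The proof is in Appendix C. The last term is $O(\varepsilon G^2)$ after $\varepsilon^{-2}K\ln n$ participations per client. Step 1 is a strongly concave program over an explicit semidefinite set. It can be solved in polynomial time to an accuracy that changes the bound by any prescribed inverse-polynomial multiple of $G^2$.

## 6. FL convergence with online clustered sampling

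Consider FedAvg on $\mathcal L=\sum_ip_i\mathcal L_i$, with $N$ local SGD steps of size $\tau/N$. Let $g_i^t$ be the average of the $N$ stochastic gradients that client $i$ would compute starting from $\theta^t$. Then $\theta^{t+1}=\theta^t-\tau\hat g^t$.

**Assumption 2 (Local objectives).** Each $\mathcal L_i$ is $L$-smooth. Stochastic gradients are unbiased, independent across clients, of variance at most $\sigma^2$ and of norm at most $G$. Also $p_i\le1/m$ and $\mathcal L(\theta^1)-\inf\mathcal L\le D$.

The heterogeneity left by the best scheme is
$$\zeta_*^2=\min_r\sup_\theta V\big(r,(\nabla\mathcal L_i(\theta))_i\big).$$
It vanishes when the clients form $m$ groups of equal weight, with identical objectives within each group.

**Theorem 5.** *Under Assumption 2, for $\tau\le1/(2L)$, FedAvg with the learner of Theorem 1(a) satisfies*
$$\frac1T\sum_t\mathbb E\|\nabla\mathcal L(\theta^t)\|^2\le\frac{2D}{\tau T}+2L^2\tau^2G^2+\frac{L\tau}m\Big(3\zeta_*^2+\frac{5\sigma^2}N+200G^2\sqrt{\frac{n\ln m}{mT}}\Big).$$

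The proof is in Appendix D. After tuning $\tau$, the $T^{-1/2}$ term is
$$O\Big(\sqrt{LD(\zeta_*^2+\sigma^2/N)/(mT)}\Big),$$
which is what the same analysis gives to a server that knows the best scheme in advance. Learning the scheme adds a term of order $T^{-3/4}$. This decays faster than the $T^{-2/3}$ term due to the local steps.

## 7. Discussion and conclusion

The best clustered sampling scheme can be learned from the updates that the server already receives. The number of participations required per client is logarithmic in the cohort size. It does not depend on the population size, the model dimension, or how fast the updates change.

The optimal result is information-theoretic. Our polynomial-time learner needs $K\ln m\ll m$ and loses an approximation factor, and we do not know the best tradeoff available in polynomial time. Like the similarity-based method of Fraboni et al. (2021), both learners need distances between individual updates, so they do not apply to a server that sees only the aggregate. We have not evaluated them experimentally.

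## A. Proof of Lemma 3

Under the conditioning, the draws $l_k$ are independent. Fix $r$, and put $A=A^r$ and $\beta_j=1-\alpha_j$. Define
$$F_i=\sum_{k\in J}w_{il_k},\qquad Z=\sum_{k\in I}\ln(1+\eta F_{l_k}),\qquad \mu=m\langle O,w\rangle,$$
$$b_j=\sum_i\pi_i\alpha_iw_{ij},\qquad b'_i=\sum_j\pi_j\beta_jw_{ij}.$$

**Second moments.** Let $q=c(1-A)/(\rho+\gamma)$ and $v=A+\bar Aq^2$. Since $w=Ad+\bar Aq$, Cauchy–Schwarz gives $w^2\le(A+\bar A)v$. The entries of $A+\bar A$ are at most $2$, and its $\pi$-weighted row and column sums equal $2$. Applying Cauchy–Schwarz again, each of
$$B_1=\sum_j\pi_j\beta_jb_j^2,\qquad B_2=\sum_i\pi_i\alpha_i(b_i')^2,\qquad B_3=m\langle O,w^2\rangle$$
is at most $2m\langle O,v\rangle$.

**Upper tail.** Average first over the draws in $I$:
$$\mathbb E\big[e^Z\mid(l_k)_{k\in J}\big]=\prod_{k\in I}\Big(1+\eta\sum_ir^t_{ki}F_i\Big)\le\exp\Big(\eta\sum_{k\in J}b_{l_k}\Big).$$
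We have $\eta b_j\le\eta(1+1/\gamma)\le1$. Hence
$$\ln\mathbb Ee^Z\le\sum_j\pi_j\beta_j(e^{\eta b_j}-1)\le\eta\mu+\eta^2B_1.$$

**Lower tail.** Let $\psi(x)=x/(1+x)$ and $\Gamma=\sum_i\pi_i\alpha_i\psi(\eta F_i)$. Then
$$\mathbb E\big[e^{-Z}\mid(l_k)_{k\in J}\big]=\prod_{k\in I}\Big(1-\sum_ir^t_{ki}\psi(\eta F_i)\Big)\le e^{-\Gamma}.$$
We have $\psi(x)\ge x-x^2$ and $\mathbb EF_i^2\le(b_i')^2+\sum_j\pi_j\beta_jw_{ij}^2$. Therefore
$$\mathbb E\Gamma\ge\eta\mu-\eta^2(B_2+B_3).$$

Reveal the draws in $J$ one at a time. Let $\Gamma^{(k)}$ be $\Gamma$ with the contribution of $l_k$ removed from every $F_i$. It does not depend on $l_k$. As $\psi$ is increasing and $1$-Lipschitz on $[0,\infty)$,
$$0\le\Gamma-\Gamma^{(k)}\le\eta b_{l_k}.$$
Let $\xi_k$ be the conditional expectation of this difference just after $l_k$ is revealed. Then $0\le\xi_k\le\eta b_{l_k}$, and the corresponding Doob martingale increment of $\Gamma$ is $\xi_k$ minus its conditional mean.

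Every nonnegative variable $\xi$ satisfies $\mathbb Ee^{-(\xi-\mathbb E\xi)}\le e^{\mathbb E\xi^2/2}$, because $e^{-x}\le1-x+x^2/2$ for $x\ge0$. Applying this to the successive increments gives
$$\ln\mathbb Ee^{-Z}\le-\mathbb E\Gamma+\frac{\eta^2B_1}2\le-\eta\mu+\eta^2\Big(\frac{B_1}2+B_2+B_3\Big).$$

**Conclusion.** For both signs, $\ln\mathbb Ee^{\pm(Z-\eta\mu)}\le5m\eta^2\langle O,v\rangle$. Moreover,
$$\frac\mu m-\langle A,O\rangle=-\langle A,cO\rangle+\Big\langle1-A,\frac{c\bar AO}{\rho+\gamma}\Big\rangle,\qquad \langle O,v\rangle\le1+\Big\langle1-A,\frac{c\bar AO}{(\rho+\gamma)^2}\Big\rangle.$$
Substituting $\ell_t(r)=Z/(m\eta)-\langle A,O\rangle$ gives both claims. ∎

## B. Proof of the lower bounds in Theorem 1

By scaling, take $G=1$. Write $n=2sm$ and $\pi=m/n=1/(2s)$.

Half of the clients are *anchors*, with $s$ of them in each of $m$ known classes. At every iteration, class $\kappa$ receives a fresh fair sign $u_\kappa$, which is the update of its anchors. The other $sm$ clients are *hidden*. Their updates are conditionally independent signs, with means specified below. We reveal all the $u_\kappa$ after each iteration, which can only help the learner.

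The sequence of updates is generated independently of the learner. A bound on its average regret therefore holds for some fixed sequence. We use that a sign whose mean has absolute value at most $\varepsilon$ has relative entropy at most $\varepsilon^2$ from a fair sign.

### B.1. Proof of part (b)

Divide the hidden clients into $s$ blocks of size $m$. In each block, assign classes $y_i$ by an independent uniform permutation. The update of hidden client $i$ has mean $\varepsilon u_{y_i}$, where
$$\varepsilon^2=\min\Big\{1,\frac{\ln m}{8\pi T}\Big\}.$$

For a scheme $r$, let $a_{k\kappa}$ and $h_{k\kappa}$ be the masses in stratum $k$ of the anchors and of the hidden clients of class $\kappa$. Averaging (2) over the current updates gives
$$\mathbb EV=1-\frac1m\sum_{k,\kappa}(a_{k\kappa}+\varepsilon h_{k\kappa})^2-\frac{1-\varepsilon^2}m\sum_k\sum_{i\text{ hidden}}r_{ki}^2.$$
We have $\sum_ka_{k\kappa}^2\le\frac14$, $\sum_kh_{k\kappa}^2\le\frac14$ and $\sum_kr_{ki}^2\le\pi^2$. The target scheme, which has one class per stratum, attains all three bounds.

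For hidden $i$, put
$$\omega_{i\kappa}=\frac2\pi\sum_kr_{ki}a_{k\kappa}\in[0,1],\qquad \Omega=\sum_{i\text{ hidden}}\omega_{iy_i}.$$
The cross term in $\mathbb EV$ is $-\frac\varepsilon2\cdot\frac{\Omega}{sm}$, and the target has $\Omega=sm$. So the expected excess over the target at a given iteration is at least
$$\frac\varepsilon2\Big(1-\frac{\mathbb E\Omega}{sm}\Big). \tag{11}$$
In each stratum, the total anchor mass and the total hidden mass sum to one, so their product is at most $1/4$. This gives $\sum_{i,\kappa}\omega_{i\kappa}\le sm$.

Let $P$ be the joint law of the classes and the learner's history. Let $P_0$ be the corresponding law when all hidden updates are fair signs. Every scheme draws $m/2$ hidden clients in expectation, so the chain rule gives $\mathrm{KL}(P\|P_0)\le\varepsilon^2Tm/2$.

Under $P_0$, the classes are independent of $\omega$. Fix $\omega$ and a block. Let $\bar\omega$ be the average of the $m$ row sums of $\omega$ in this block, and let $e_j$ be their $j$-th elementary symmetric polynomial. Maclaurin's inequality gives $e_j\le\binom mj\bar\omega^j$. Using $m^x\le1+(m-1)x$ on $[0,1]$ and expanding the product,
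$$\mathbb E_{P_0}\Big[\prod_{i\in\text{block}}m^{\omega_{iy_i}}\ \Big|\ \omega\Big]\le\sum_{j=0}^m(m-1)^j\frac{(m-j)!}{m!}e_j\le e^{(m-1)\bar\omega}.$$
The values $\bar\omega$ sum to at most $s$ over the blocks, so $\ln\mathbb E_{P_0}m^\Omega\le(m-1)s$. By (7),
$$\frac{\mathbb E_P\Omega}{sm}\le\frac{\varepsilon^2\pi T+1-1/m}{\ln m}\le\frac18+\frac1{2\ln2}<0.85.$$
Summing (11) over the iterations gives $R_T\ge0.075\,\varepsilon T$, which implies (b). ∎

### B.2. Proof of part (c)

Arrange the classes in pairs $(\kappa,\kappa')$. Attach $s$ couples of hidden clients to each pair. The two members of a couple have opposite signs $y_i$, chosen uniformly and independently across couples. The update of hidden client $i$ has mean $\varepsilon y_i(u_\kappa-u_{\kappa'})/2$, where
$$\varepsilon=\min\Big\{1,\frac1{32\sqrt{\pi T}}\Big\}.$$

Let $\nu_i$ count the draws of client $i$. For a pair of classes, let $X$ and $X'$ be the numbers of anchors drawn from each class, minus $1/2$. Let $Z=\sum_iy_i(\nu_i-\pi)$, summed over the hidden clients of the pair. Averaged over the current updates, $m$ times the loss equals
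$$\sum_{\text{pairs}}\Big[\big(X+\tfrac\varepsilon2Z\big)^2+\big(X'-\tfrac\varepsilon2Z\big)^2\Big]+\Big(1-\frac{\varepsilon^2}2\Big)\sum_{i\text{ hidden}}(\nu_i-\pi)^2.$$

The target scheme groups the positive clients with the anchors of $\kappa$, and the negative clients with those of $\kappa'$. Its counts are Bernoulli, so it minimizes the expectation of the last sum. It has $Z=X'-X$, with $X$ and $X'$ independent and uniform on $\{\pm\frac12\}$. Each of its brackets therefore has mean
$$\frac12-\frac\varepsilon2+\frac{\varepsilon^2}4\le\frac12-\frac\varepsilon4.$$

For the learner, let $\hat y_i$ be the mean of $y_i$ given the history, and put $\hat Z=\sum_i\hat y_i(\nu_i-\pi)$. Since $|X|\ge\frac12$, we have $(X+\delta)^2\ge\frac14-|\delta|$ for all $\delta$, and the same holds for $X'$. By Jensen's inequality, each bracket has mean at least $\frac12-\varepsilon\mathbb E|\hat Z|$. Given the history, $\mathbb E|\nu_i-\pi|\le2\pi$. Hence $\mathbb E|\hat Z|\le2\max_i\mathbb E|\hat y_i|$.

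The quantity $\mathbb E|\hat y_i|$ is the total variation distance between the laws of the history under $y_i=1$ and under $y_i=-1$. Each of these has relative entropy at most $2\pi T\varepsilon^2$ from the law in which the couple of $i$ reports fair signs. Pinsker's inequality gives
$$\mathbb E|\hat y_i|\le2\varepsilon\sqrt{\pi T}\le\frac1{16}.$$
Each of the $m/2$ brackets thus exceeds that of the target by at least $\varepsilon/8$ in expectation. The regret is at least $\varepsilon T/16$, which proves (c). ∎

## C. Proof of Theorem 4

**Rounding.** Fix $X$ and the updates, and view $g$ as a matrix with rows $g_i$. For the analysis, extend each list in step 2 indefinitely. A pair is acceptable to client $i$ with probability $\sum_jX_{ij}/K=1/K$, and the first acceptable center has law $(X_{ij})_j$.

Let $\tilde g_i$ be the mean update of the $b$ centers of client $i$. The matrix $X$ is doubly stochastic, with spectrum in $[0,1]$. Therefore
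$$\mathbb E\sum_i\|g_i-\tilde g_i\|^2=\operatorname{tr}g^\top\Big[(\mathrm{Id}-X)^2+\frac{\mathrm{Id}-X^2}b\Big]g\le\Big(1+\frac1b\Big)\operatorname{tr}g^\top(\mathrm{Id}-X)g.$$

If all the clients of a stratum share a label other than "failed", they share $\tilde g_i$. The variance of that stratum is then at most its mean of $\|g_i-\tilde g_i\|^2$. Every other stratum has variance at most $2G^2$. At most $H^b$ of the $m/2$ strata contain several labels. The expected fraction of failed clients is at most $be^{-H/K}\le H^b/m$. It follows that
$$\mathbb EV(r^t,g)\le\Big(1+\frac1b\Big)f(X)+\frac{6G^2H^b}m, \tag{12}$$
where
$$f(X)=\frac1n\operatorname{tr}g^\top(\mathrm{Id}-X)g=2G^2\Big(1-\frac{\operatorname{tr}(Xc)}n\Big).$$
The matrix $X^*$ that averages within the groups of $\mathcal B$ lies in $\mathcal X$, and $f(X^*)=W(\mathcal B,g)$.

**Estimation.** Given the strata, $z$ and $z'$ are independent. Each has mean $h\mathbf 1$ and covariance at most $h\,\mathrm{Id}$. In particular $\mathbb E\hat C_t=c/n$.

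A client meets at most two strata, so $\|z\|^2,\|z'\|^2\le2nh$, and hence $\|\hat C_t\|_{\rm op}\le2/h$. Since $X$ has nonnegative entries and $K\le nh$,
$$\mathbb E\operatorname{tr}(XMM^\top)\le\frac{2\,\mathbb E\,z^\top Xz}{nh^3}\le\frac{2(nh^2+Kh)}{nh^3}\le\frac4h.$$
The same bound holds for $M^\top M$. As $\hat C_t^2\preceq(MM^\top+M^\top M)/2$, we get $\mathbb E\operatorname{tr}(X_t\hat C_t^2)\le4/h$.

**Learning.** We may assume $hT\ge K\ln n$, since otherwise the claimed bound exceeds $2G^2$. Then $\eta\|\hat C_t\|_{\rm op}\le1$.

The set $\mathcal X$ contains a positive definite convex combination of $\mathrm{Id}$ and $\mathbf 1\mathbf 1^\top/n$, so each maximizer $X_t$ is positive definite. Let $\Phi_t$ be the optimal value in step 1 after $t$ estimates. First-order optimality, followed by the Golden–Thompson inequality $\operatorname{tr}e^{P+Q}\le\operatorname{tr}(e^Pe^Q)$ for symmetric matrices, gives
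$$\begin{aligned}\Phi_t-\Phi_{t-1}&\le\max_{X\succeq0}\operatorname{tr}\big(\eta X\hat C_t-X\ln X+X\ln X_t+X-X_t\big)\\&=\operatorname{tr}e^{\ln X_t+\eta\hat C_t}-\operatorname{tr}X_t\\&\le\eta\operatorname{tr}(X_t\hat C_t)+\eta^2\operatorname{tr}(X_t\hat C_t^2).\end{aligned}$$
Also $\Phi_0\le K\ln n$ and $\Phi_T\ge\eta\sum_t\operatorname{tr}(X^*\hat C_t)$. Summing and taking expectations,
$$\sum_t\mathbb E\big[f_t(X_t)-f_t(X^*)\big]\le2G^2\Big(\frac{K\ln n}\eta+\frac{4\eta T}h\Big)=8\sqrt2\,G^2\sqrt{\frac{TKn\ln n}m}.$$
Combine this with (12), using $1+1/b\le2$ and $16\sqrt2<23$. ∎

## D. Proof of Theorem 5

The updates have norm at most $G$, so Assumption 1 holds. Local iterates stay within distance $\tau G$ of $\theta^t$. We can therefore write
$$g_i^t=\nabla\mathcal L_i(\theta^t)+e_i+\xi_i,$$
where $\|e_i\|\le L\tau G$. Given the past, the noises $\xi_i$ are independent and centered, with $\mathbb E\|\xi_i\|^2\le\sigma^2/N$.

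Put $a=\nabla\mathcal L(\theta^t)$ and $e=\sum_ip_ie_i$. Since $\sum_ip_i^2\le1/m$,
$$\mathbb E\|\hat g^t\|^2\le2\,\mathbb E\|a+e\|^2+\frac{2\sigma^2}{mN}+\frac{\mathbb EV(r^t,g^t)}m.$$
Use smoothness, the identity $2a^\top(a+e)=\|a\|^2+\|a+e\|^2-\|e\|^2$, and $L\tau\le1/2$. They give
$$\mathbb E\|a\|^2\le\frac2\tau\,\mathbb E\big[\mathcal L(\theta^t)-\mathcal L(\theta^{t+1})\big]+L^2\tau^2G^2+\frac{L\tau}m\Big(\frac{2\sigma^2}N+\mathbb EV(r^t,g^t)\Big). \tag{13}$$

Let $r^*$ attain $\zeta_*^2$. The function $\sqrt{V(r^*,\cdot)}$ is a seminorm, and $V(r^*,x)\le\sum_ip_i\|x_i\|^2$. Hence
$$\mathbb EV(r^*,g^t)\le3\Big(\zeta_*^2+L^2\tau^2G^2+\frac{\sigma^2}N\Big).$$
By the definition of regret, $\sum_t\mathbb EV(r^t,g^t)\le\sum_t\mathbb EV(r^*,g^t)+R_T$. Average (13) over $t$, use $3L\tau/m\le1$, and apply Theorem 1(a). ∎
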